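\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{The price of feasibility in smooth and nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smoothing accelerated gradient method of Nishioka and Kanno evaluates functions only at feasible points, but it needs to know the feasible set. We consider constraints that are themselves black boxes, and determine how many oracle calls a deterministic method needs if it may never query an infeasible point. The bounds hold in every dimension $m$ and match up to a subpolynomial factor. Feasibility adds one term to the usual complexity. For relative accuracy $\varepsilon$ and diameter $R$, this term is $R\sqrt{L'}\min\{m^{1/4},\varepsilon^{-1/6}\}$ for $L'$-smooth problems, and $R\sqrt{L\beta}\min\{m,\varepsilon^{-2/3}\}$ for nonsmooth problems with smoothing constants $L$ and $\beta$. The upper bound is obtained by a feasible cutting-plane method, and the lower bound by a width estimate for the set of feasible queries.
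\end{abstract}

\end{frontmatter}

\section{Introduction}

In structural optimization, a design that violates the constraints may be impossible to analyze. For this reason, Nishioka and Kanno \cite{nk} proposed a smoothing accelerated gradient method in which all variables are feasible. Their result shows that feasibility is compatible with acceleration when one can project onto the feasible set.

If the constraints are also outputs of a simulation or an experiment, the feasible set has to be discovered from the inside. Zhang and Lan \cite{zl} obtain accelerated rates for such function constraints, but allow infeasible queries. Feasible iterates are maintained by moving balls methods \cite{ast}, their smoothing variant \cite{xps}, and safe learning methods \cite{uakk,ul}. These are gradient-type methods, whose bounds are polynomial in the smoothness constants. As noted in \cite{nk}, such constants can be huge in structural problems. The classical remedy is a cutting-plane method \cite{ny}, whose number of oracle calls is linear in the dimension and only logarithmic in everything else. However, its queries jump across the domain. We are not aware of earlier results on how much of this efficiency a feasible method can retain.

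In this paper, we answer this question for deterministic methods. The objective and the constraints have smooth approximations as in \cite{nk}, with error $\beta\mu$ and $(L'+L/\mu)$-Lipschitz gradients, on an $m$-dimensional domain of diameter $R$. Put
\begin{equation}
N(t)=R\sqrt{\frac{L'}{t}+\frac{L\beta}{t^2}},\qquad
\delta=\max\{\varepsilon,m^{-3/2}\},\qquad
\Pi=\delta^{1/3}N(\delta).
\label{price}
\end{equation}
If infeasible queries are allowed, the complexity of reaching relative accuracy $\varepsilon$ is $\min\{m,N(\varepsilon)\}$ up to logarithms. We prove that the complexity of feasible methods is
\[
\min\{m,N(\varepsilon)\}+\Pi
\]
up to a factor $(\log (3mN(\varepsilon)))^{O(\log\log(16m))}$, which is polylogarithmic when $L'=0$ (Theorem \ref{t_main}). The two extreme cases are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & unrestricted complexity & price $\Pi$ of feasibility\\
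\hline
smooth ($L=0$) & $\min\{m,R\sqrt{L'/\varepsilon}\}$ & $R\sqrt{L'}\min\{m^{1/4},\varepsilon^{-1/6}\}$\\
nonsmooth ($L'=0$) & $\min\{m,R\sqrt{L\beta}/\varepsilon\}$ & $R\sqrt{L\beta}\min\{m,\varepsilon^{-2/3}\}$\\
\hline
\end{tabular}
\end{center}
Thus feasibility is essentially free if $m\ge\Pi$, and it is the dominant cost otherwise. In a fixed dimension, the dependence on $1/\varepsilon$ remains polylogarithmic, while the dependence on the smoothness constants necessarily changes from logarithmic to polynomial.

Several ingredients come from earlier work. Gaussian-weighted centroids were used to chase nested convex bodies in \cite{bklls}. Our projective lifting is in the spirit of Renegar's radial transformation \cite{renegar}. The exponent $2/3$ also governs acceleration with a ball optimization oracle \cite{ball}, which suggested the first level of our recursion. The hard objective is a smoothed maximum of shifted linear functions, as in \cite{nem94,gn}. The new parts are the recursive pursuit of a moving centroid through feasible points (Algorithm \ref{alg}), and an adversary that hides $\Omega(m)$ directions from a feasible method even when it makes far more than $m$ queries (Lemma \ref{l_width}).

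Throughout, $\|\cdot\|$ is the Euclidean norm, $\ang{\cdot,\cdot}$ is the associated inner product, and $\conv$ is the convex hull. The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive absolute constants that may change from line to line.

\section{Problem setting}

We study the convex optimization problem
\begin{equation}
\underset{x\in X}{\mathrm{Minimize}}\ \ f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (i=1,\ldots,q).
\label{p}
\end{equation}
Its feasible set is denoted by $S$, an optimal solution by $x^*$, and the optimal value by $f^*$. The functions need not exist outside $S$.

\begin{asm}\label{asm}
Let $R,\beta>0$ and $L,L'\ge0$.
\begin{enumerate}
\item[(i)] $X\subset\R^m$ is a compact convex set with nonempty interior and diameter at most $R$, and $S\subseteq X$ is closed and convex. For $i\ge1$, we have $f_i\le0$ on $S$. Every $x\in S$ with $\max_{i\ge1}f_i(x)<0$ is an interior point of $S$ relative to $X$.
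\item[(ii)] A point $x^0\in S$ satisfies $f_0(x^0)-f^*\le1$ and $f_i(x^0)\le-1$ for $i\ge1$.
\item[(iii)] For $i=0,\ldots,q$ and $\mu>0$, there is a convex function $f_{i,\mu}$ on $S$ with an $(L'+L/\mu)$-Lipschitz gradient. With $f_{i,0}=f_i$, these functions satisfy $0\le f_{i,\mu'}-f_{i,\mu}\le\beta(\mu-\mu')$ on $S$ whenever $\mu\ge\mu'\ge0$.
\end{enumerate}
\end{asm}

Condition (iii) is the smoothing assumption of \cite{nk}. Smooth functions satisfy it with $f_{i,\mu}=f_i$ and $L=0$. Condition (ii) is a normalization: the objective is divided by a bound on its initial gap, and each constraint by its initial slack. The smoothness constants refer to the normalized functions. We call an instance \emph{global} if (iii) holds on all of $X$ and $S=\{x\in X:\max_{i\ge1}f_i(x)\le0\}$. The conditions on $S$ in (i) are then automatic. We always assume $N(1)\ge1$ and $0<\varepsilon\le1/8$, and write $\cL=\log(3mN(\varepsilon))$.

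A \emph{query} $(x,\mu)$ returns the affine functions
\[
\ell_i(y)=f_{i,\mu}(x)+\ang{\nabla f_{i,\mu}(x),y-x}\qquad(i=0,\ldots,q).
\]
A method knows $X$, $x^0$, $q$, $\varepsilon$ and the constants, and chooses each query deterministically from the earlier answers. It is \emph{feasible} if, on every instance, all its query points belong to $S$. It solves an instance if its last query point $x$ belongs to $S$ and $f_0(x)-f^*\le\varepsilon$.

Let $T$ be the least number of queries with which a feasible method solves every $m$-dimensional instance. Let $T_0$ be the corresponding number for methods that may query anywhere in $X$ and need only solve global instances. Clearly $T_0\le T$.

In all proofs, we rescale $x$ and $\mu$ so that $R=\beta=1$. This does not change $N$, and it gives $L_\mu:=L'+L/\mu=\mu N(\mu)^2$. We often use
\begin{equation}
\sqrt{t/s}\le N(s)/N(t)\le t/s\qquad(0<s\le t).
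\label{mono}
\end{equation}
The answer to a query $(x,\mu)$ satisfies, for $y\in S$,
\begin{equation}
\ell_i(y)\le f_{i,\mu}(y)\le f_i(y)\le \bar\ell_i(y):=\ell_i(y)+\frac{L_\mu}{2}\|y-x\|^2+\mu.
\label{model}
\end{equation}

\begin{lmm}\label{l_cert}
Let $p\in S$ and $y\in X$. If $\bar\ell_i(p)<0$ and $\bar\ell_i(y)<0$ for all $i\ge1$, then $y\in S$.
\end{lmm}
\begin{proof}
The set $S\cap[p,y]$ is a closed segment $[p,p']$. By \eqref{model} and the convexity of $\bar\ell_i$, we have $f_i(p')<0$ for all $i\ge1$. Hence $p'$ is interior to $S$ relative to $X$, which forces $p'=y$.
\end{proof}

\section{Motivating example}

Let $x$ collect the cross-sectional areas of a truss with bar lengths $l$ and stiffness matrix $K(x)$. The worst-case compliance over the loads $\{Q\hat f:\|\hat f\|=1\}$ is $\lambda_{\max}(Q^{\mathrm T}K(x)^{-1}Q)$. In \cite{nk}, this function is minimized over the polytope $X=\{x:l^{\mathrm T}x\le V_0,\ x_j\ge x_{\min}\}$. The companion problem asks for the lightest design of a prescribed stiffness:
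\[
\underset{x\in X}{\mathrm{Minimize}}\ \ l^{\mathrm T}x\quad\text{subject to}\quad\lambda_{\max}(Q^{\mathrm T}K(x)^{-1}Q)\le\bar c.
\]
Given a strictly feasible design, this problem satisfies Assumption \ref{asm} after normalization, by \cite[Proposition 1]{nk}. A query is a structural analysis, and a feasible method only tries designs that meet the stiffness requirement.

The smoothness constants on $X$ blow up as $x_{\min}\to0$. The normalized constants also grow as the initial slack shrinks. Neither limit changes $m$, so the regime $\Pi\gg m$ arises naturally. Our lower bound concerns methods that treat the analysis as a black box; it does not restrict methods that use the explicit form of $K(x)$.

\section{Proposed method}\label{s_upper}

A feasible method can take long steps only where the constraints have a large slack. We therefore add a coordinate, the height, that measures slack. The method rises when it has far to go, and descends as it approaches its target.

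In this section, we translate $x^0$ to $0$. We also replace $L$ by $L+1$, so that $tN(t)\ge1$ for all $t>0$. This increases $\Pi$ by at most $\delta^{-2/3}\le m$, and $\cL$ by at most a constant factor. Put
\[
\eta=\varepsilon/8,\qquad\bar\mu=\eta/8,\qquad F_i=f_{i,\bar\mu}.
\]
Fix an integer $\Lambda=O(\cL)$ such that
\begin{equation}
\Lambda\ge1+\log\frac{4N(1)}{\eta},\qquad \xi:=16me^{-\Lambda}\le\min\{\eta,(16m)^{-3/2}\}.
\label{Lambda}
\end{equation}
We describe one \emph{run} for a trial objective value $\alpha\ge F_0(0)-1$. The value $\alpha$ is later found by bisection.

For a point $P=(u,t)\in X\times[\eta,\infty)$ of \emph{height} $t$, write $x=u/(1+t)$ and $w=t/(1+t)$. Define
\[
\cC=\{(u,t)\in X\times[\eta,\infty):\ x\in S,\ F_0(x)\le\alpha+2w,\ F_i(x)\le-w\ (i\ge1)\}.
\]
The map $(u,t)\mapsto(x,w)$ sends segments to segments, so $\cC$ is convex. It contains $(u,t)=(0,1)$. Increasing $t$ moves $(x,w)$ along the segment toward $(x,w)=(0,1)$, where all the defining conditions hold. Hence \emph{raising a point of $\cC$ keeps it in $\cC$}, and this needs no query. We measure distances in the lifted space by $|(u,t)|=\max\{\|u\|,|t|\}$.

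A \emph{cut} is an affine function of $(u,t)$ that is nonpositive on $\cC$. A query with $\mu\ge\bar\mu$ has $\ell_i\le F_i$ on $S$, and thus provides the cuts
\begin{equation}
(1+t)\bigl(\ell_0(x)-\alpha-2w\bigr),\qquad(1+t)\bigl(\ell_i(x)+w\bigr)\quad(i\ge1).
\label{cuts}
\end{equation}

\begin{lmm}\label{l_test}
Let $P\in\cC$ have height $t$, and let $P'\in X\times[\eta,\infty)$ satisfy $|P-P'|\le1/(8N(t))$. With at most two queries, both in $S$, we can either confirm $P'\in\cC$ or find a cut that is positive at $P'$.
\end{lmm}
\begin{proof}
Use primes for the quantities belonging to $P'$. Since $\|u'\|\le1$ and $N(w)\le(1+t)N(t)$,
\[
\|x-x'\|\le\frac{2|P-P'|}{1+t}\le\frac1{4N(w)}.
\]
Since $tN(t)\ge1$, we have $t'\ge7t/8$, and so $w'\ge7w/8$.

Query $(x,w/4)$, noting that $w/4\ge\bar\mu$. If one of the cuts \eqref{cuts} is positive at $P'$, we are done. Otherwise, $L_{w/4}\le4wN(w)^2$ gives, for $i\ge1$,
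\[
\bar\ell_i(x')\le-\frac{7w}8+\frac w8+\frac w4<0,\qquad\bar\ell_i(x)\le-w+\frac w4<0.
\]
Thus $x'\in S$ by Lemma \ref{l_cert}, and we query $(x',\bar\mu)$. Now $\ell_i(x')=F_i(x')$ for all $i$. Hence either $P'\in\cC$, or one of the new cuts is positive at $P'$.
\end{proof}

We call this operation a \emph{test}. The cuts are used to localize a point of $\cC$ of height $\eta$. Using the answer to the query $(0,1/4)$, put
\[
\Omega_0=\{u\in X:\ \ell_0(u)\le\ell_0(0)+1,\ \ell_i(u)\le0\ (i\ge1)\}.
\]
This set contains $x^*$ and a neighborhood of $0$ in $X$. Let $\nu$ be the measure with density $e^{-m\|u\|^2/2}$. A run maintains a convex set $\Omega$, initially $\Omega_0$, its $\nu$-centroid $z$, and the potential $\Phi=\log(\nu(\Omega_0)/\nu(\Omega))$.

Given a cut $g$ with $g(z,\eta)>0$, an \emph{update} replaces $\Omega$ by $\{u\in\Omega:g(u,\eta)\le0\}$. If this would make $\Phi>m\Lambda$, the run is aborted instead.

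\begin{lmm}\label{l_cent}
\leavevmode
\begin{enumerate}
\item[(a)] If the run is aborted, then $\alpha<f^*+2\eta$.
\item[(b)] A run performs at most $3m\Lambda$ updates.
\item[(c)] If $(z,\Phi)$ and $(z',\Phi')$ are the values at an earlier and a later time, then $\|z'-z\|^2\le2(\Phi'-\Phi)/m$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Let $\rho=1/(4N(1))\le1/4$ and $y\in\rho\Omega_0$. For the query $(0,1/4)$, we have $L_{1/4}\le4N(1)^2$. Hence $\bar\ell_i(y)\le-3/4+1/8+1/4<0$ for $i\ge1$, and $y\in S$ by Lemma \ref{l_cert}. Similarly, $f_0(y)\le\bar\ell_0(y)\le f^*+2$.

The point $u=(1-\eta)x^*+\eta y$ thus lies in $S\cap\Omega_0$ and has $f_0(u)\le f^*+2\eta$. For $t=\eta$, the point $x=(1-w)u$ satisfies $f_0(x)\le f^*+2\eta+w$ and $f_i(x)\le-w$ for $i\ge1$. If $\alpha\ge f^*+2\eta$, then $(u,\eta)\in\cC$, and no cut removes $u$. These points $u$ form a copy of $\Omega_0$ scaled by $\eta\rho$. The density of $\nu$ varies on $X$ by a factor of at most $e^{m/2}$. Therefore no cut can raise $\Phi$ above $m/2+m\log(1/(\eta\rho))\le m\Lambda$.

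(b) For a log-concave probability distribution, a halfspace containing the centroid has probability at least $1/e$ \cite[Lemma 5.12]{lv}. Thus each update increases $\Phi$ by at least $\log(e/(e-1))>1/3$.

(c) Let $U$ be distributed according to $\nu$ conditioned on the earlier set $\Omega$. By the Brascamp--Lieb inequality \cite{bl}, a Gaussian with covariance $I/m$ and any mean, conditioned on a convex set, has covariance at most $I/m$. This applies to every exponential tilt of $U$. Integrating the Hessian of the log-Laplace transform twice gives $\mathbb{E}e^{\ang{a,U-z}}\le e^{\|a\|^2/(2m)}$ for all $a$. By Jensen's inequality on the later set $\Omega'\subseteq\Omega$,
\[
e^{\ang{a,z'-z}}\le\mathbb{E}\bigl[e^{\ang{a,U-z}}\bigm|U\in\Omega'\bigr]\le e^{\Phi'-\Phi+\|a\|^2/(2m)}.
\]
Take $a=m(z'-z)$.
\end{proof}

Walking after the centroid itself would be too expensive. Instead, we pursue targets in which $z$ has a small weight, so that an update moves the target only slightly. The weights are as follows. Put $\theta=\delta^{2/3}\in[1/m,1]$ and $\lambda_0=1$. As long as $\lambda_j>\theta$, set
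\[
\lambda_{j+1}=\tfrac14\sqrt{\lambda_j\theta}.
\]
Let $J-1$ be the first index with $\lambda_{J-1}\le\theta$, and set $\lambda_J=1/(16m)$. Then $\lambda_{J-1}\ge\theta/4$. Since $\log(\lambda_{j+1}/\theta)=\frac12\log(\lambda_j/\theta)-\log4$ for $j<J-1$, we have $J=O(\log\log(16m))$. For $j<J$, put
\[
\tau_j=\lambda_{j+1}/\lambda_j\le1/4,\qquad M_j=\lceil\Lambda/\tau_j\rceil.
\]
A run consists of the call \textsc{Pursue}$(0,(0,1),(z,\eta))$ of Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{\textsc{Pursue}$(j,P,Y)$: feasible pursuit of a moving target}
\label{alg}
\begin{algorithmic}[1]
\Require a depth $j$, a point $P\in\cC$, and a target $Y=(1-\lambda_j)B+\lambda_j(z,\eta)$ with a fixed $B\in\cC$. The target moves whenever $z$ changes, and its height $h$ is constant.
\State Raise $P$ to height $h+|P-Y|$.
\If{$j<J$}
  \For{$s=0,\ldots,M_j-1$}
    \State $P_s\gets P$
    \State $P\gets\textsc{Pursue}\bigl(j+1,\,P_s,\,(1-\tau_j)P_s+\tau_jY\bigr)$
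  \EndFor
\Else
  \While{$P\ne Y$}
    \State Let $t$ be the height of $P$.
    \State Test the point $P'\in[P,Y]$ with $|P-P'|=\min\{|P-Y|,1/(8N(t))\}$.
    \If{$P'\in\cC$}
      \State $P\gets P'$
    \Else
      \State Update $\Omega$ and $z$ with the cut found by the test.
      \State Raise $P$ to height $h+|P-Y|$.
    \EndIf
  \EndWhile
\EndIf
\State \Return $P$
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. The point $P$ always stays in $\cC$. The target of a subcall has the required form, because $\cC$ is convex and $\lambda_{j+1}=\tau_j\lambda_j$. If a test returns a cut $g$, then $g(P)\le0<g(P')$ implies $g(Y)>0$. Since $g(B)\le0$, we get $g(z,\eta)>0$, as an update requires. By Lemma \ref{l_test}, every query is feasible.

The number of steps needed to descend by $d$ to height $h$ is measured by
\[
W(d,h)=\int_h^{h+d}N(t)\,dt,\qquad W(d)=W(d,\eta).
\]
The function $W$ is increasing and concave in $d$, vanishes at $d=0$, and is nonincreasing in $h$. In particular, $W(d+d',h)\le W(d,h)+W(d')$ for $h\ge\eta$.

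For a call of \textsc{Pursue}, let $d$ be the value of $|P-Y|$ on entry. Let $\cY$ be the convex hull of the positions of its target during the call, and let $r\le1$ be the diameter of $\cY$. The next lemma shows that splitting a descent into subcalls costs extra only through the motion of the target and the small error $\xi$.

\begin{lmm}\label{l_pursue}
Every completed call returns a point within distance $\xi$ of $\cY$. For a call of depth $j<J$, completed or not, whose subcalls have entry distances $d_s$ and target heights $h_s$, we have
\[
\sum_sW(d_s,h_s)\le W(d,h)+M_jW(\tau_jr+\xi).
\]
\end{lmm}
\begin{proof}
Put $\xi_J=0$ and $\xi_j=e^{-\Lambda}+\xi_{j+1}/\tau_j$. Then
\[
\xi_j=e^{-\Lambda}\sum_{l=j}^{J-1}\frac{\lambda_j}{\lambda_l}\le\frac{e^{-\Lambda}}{\lambda_J}=\xi.
\]
We prove the following by downward induction on $j$. If a call of depth $j$ has $d\le1$, then so do all calls below it, and if it is completed, it returns a point of height at least $h$ within distance $\xi_j$ of $\cY$. The initial call has $d\le1$, so this covers every call.

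A completed call of depth $J$ returns its target. Let $j<J$ and $\tau=\tau_j$. The point $P_0$ has height $h+d$ and $\dist(P_0,\cY)\le d$. The target of subcall $s$ stays in $(1-\tau)P_s+\tau\cY$. Thus, provided $d_s\le1$, the point $P_{s+1}$ that it returns has height at least $h_s$, and
\[
\dist(P_{s+1},\cY)\le(1-\tau)\dist(P_s,\cY)+\xi_{j+1}.
\]
Moreover, $d_s\le\tau(\dist(P_s,\cY)+r)$. Induction on $s$ now gives
\begin{align*}
\dist(P_s,\cY)&\le(1-\tau)^sd+\xi_{j+1}/\tau,\\
d_s&\le\tau(1-\tau)^sd+\tau r+\xi\le1,\\
h_s&\ge h+(1-\tau)^{s+1}d.
\end{align*}
Since $(1-\tau)^{M_j}\le e^{-\Lambda}$, this completes the induction on $j$. The last two inequalities also yield
\[
W(d_s,h_s)\le\int_{h+(1-\tau)^{s+1}d}^{h+(1-\tau)^sd}N(t)\,dt+W(\tau r+\xi).
\]
These integrals sum to at most $W(d,h)$.
\end{proof}

\begin{thm}\label{t_upper}
There is a feasible method that solves every instance of problem \eqref{p} under Assumption \ref{asm} with at most
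\[
\cL^{C\log\log(16m)}\,(m+\Pi)
\]
queries. If $L'=0$, then $\cL^C(m+\Pi)$ queries suffice.
\end{thm}
\begin{proof}
By Lemma \ref{l_pursue}, a completed run returns a point of $\cC$ of height at most $\eta+\xi\le2\eta$. This gives $x\in S$ with $F_0(x)\le\alpha+4\eta$. An aborted run shows $\alpha<f^*+2\eta$. We bisect on $\alpha$, starting from $[F_0(0)-1,F_0(0)]$. The left endpoint is always at most $f^*+2\eta$, and we always hold a feasible point whose value of $F_0$ is at most the right endpoint plus $4\eta$. After $\lceil\log_2(1/\eta)\rceil$ runs, this point satisfies $f_0(x)\le f^*+7\eta+\bar\mu\le f^*+\varepsilon$. It remains to count the tests in one run.

Consider a call of depth $J$. Before each test, $|P-Y|=t-h$. A successful test that does not reach $Y$ lowers $t$ by $1/(8N(t))$, and so lowers $\int_h^tN$ by at least $1/8$. An update that moves $z$ by $\Delta z$ raises this integral by at most $W(\lambda_J\|\Delta z\|)$.

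Let $E_j$ be the sum of $W(d,h)$ over all calls of depth $j$. There are at most $n_j=M_0\cdots M_{j-1}$ such calls, and $1/\lambda_j\le n_j\le(2\Lambda)^j/\lambda_j$. By Lemma \ref{l_cent}(b), the number of tests is at most
\begin{equation}
n_J+3m\Lambda+1+8E_J+8\sum_{\text{updates}}W(\lambda_J\|\Delta z\|).
\label{count}
\end{equation}
Lemma \ref{l_cent}(c) gives $\sum\|\Delta z\|^2\le2\Lambda$. By concavity and the Cauchy--Schwarz inequality, the last sum in \eqref{count} is at most
\begin{equation}
3m\Lambda\,W(\lambda_J/\sqrt m)\le3\Lambda\,mW(\delta^{1/3}/m).
\label{updates}
\end{equation}

The calls of depth $j$ occupy disjoint time intervals. Hence their diameters satisfy $\sum r^2\le2\Lambda\lambda_j^2$ by Lemma \ref{l_cent}(c), and $n_j^{-1}\sum r\le\lambda_j\sqrt{2\Lambda\lambda_j}$. Lemma \ref{l_pursue}, concavity, and $\xi\le\lambda_J^{3/2}$ give
\begin{equation}
E_{j+1}-E_j\le n_{j+1}W\bigl(\lambda_{j+1}\sqrt{2\Lambda\lambda_j}+\xi\bigr)\le(2\Lambda)^{j+2}\,\frac{W(\lambda_{j+1}\sqrt{\lambda_j})}{\lambda_{j+1}}.
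\label{levels}
\end{equation}

We use two estimates for $0<d\le1$. With $D=\max\{d,\delta\}$, relation \eqref{mono} gives
\begin{align}
W(d)&\le dN(\eta)\le8dN(\varepsilon),\label{W1}\\
W(d)&\le(\eta+d)N(\eta+d)\log(2/\eta)\le2\Lambda DN(D)\le2\Lambda\sqrt{D\delta}\,N(\delta).\label{W2}
\end{align}
In particular, $E_0\le W(1)\le2\Lambda\Pi$. For $j<J-1$, the argument $d=\lambda_{j+1}\sqrt{\lambda_j}=\lambda_j\sqrt\theta/4$ is at least $\delta/4$. So $D\le\lambda_j\sqrt\theta$, and \eqref{W2} gives
\[
\frac{W(\lambda_{j+1}\sqrt{\lambda_j})}{\lambda_{j+1}}\le8\Lambda\,\theta^{-1/4}\delta^{1/2}N(\delta)=8\Lambda\Pi.
\]
For $j=J-1$, the same quotient is at most $16\,mW(\delta^{1/3}/m)$. Finally,
\[
mW(\delta^{1/3}/m)\le8\Lambda\Pi.
\]
This follows from \eqref{W1} if $\delta=\varepsilon$. If $\delta=m^{-3/2}$, it follows from \eqref{W2}, since then $\delta^{1/3}/m=\delta$. Substituting these bounds in \eqref{count}--\eqref{levels}, we find that a run makes $\Lambda^{O(J)}(m+\Pi)$ tests.

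If $L'=0$, then $W(d)\le\Lambda\sqrt L$ for $d\le1$, and $\Pi=\sqrt L/\theta$. We use instead $J=2$, $\lambda_1=\theta/4$ and $\lambda_2=1/(16m)$. We still have $\tau_0,\tau_1\le1/4$. The quotient for $j=0$ is at most $4\Lambda\Pi$, and the remaining estimates are unchanged.
\end{proof}

\begin{rmk}
Theorem \ref{t_upper} counts oracle calls only. Like the classical center-of-gravity method, the algorithm uses exact centroids and volumes, and we make no claim about its arithmetic cost.
\end{rmk}

\section{Lower bound}

In this section, $x=(u,h)\in\R^{m-1}\times\R$ and $X=\{x:\|x\|\le1/2,\ h\ge0\}$. All instances are global and have one constraint. We use a parameter $\gamma\in(0,1]$ and put $\kappa=\gamma N(\gamma)$, so that $\kappa^2=L'\gamma+L$.

Let $0<\sigma\le\kappa$, and let $\psi:\R^m\to\R$ be convex and $\sqrt2\sigma$-Lipschitz. For $\mu\ge0$, consider the Moreau envelope
\begin{equation}
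\psi^\mu(x)=\min_{y\in\R^m}\Bigl\{\psi(y)+\frac{\|y-x\|^2}{2\lambda}\Bigr\},\qquad\lambda=\frac{\mu+\gamma}{\sigma^2}.
\label{moreau}
\end{equation}
It is convex, and its gradient is $(x-x')/\lambda$, where $x'$ is the minimizer. The gradient is Lipschitz with constant $1/\lambda\le\kappa^2/(\mu+\gamma)\le L_\mu$. The derivative of the envelope with respect to $\lambda$ is $-\frac12\|\nabla\psi^\mu\|^2\in[-\sigma^2,0]$. Hence the family $\psi^\mu$ satisfies Assumption \ref{asm}(iii), and $\psi-\gamma\le\psi^0\le\psi$.

Let $n\ge1$ satisfy $30\gamma n\le\sigma\le\kappa$, and let $v_1,\ldots,v_n\in\R^{m-1}$ be orthonormal. With $s=16\gamma\sqrt n\le\sigma$, define
\begin{gather*}
a_j(x)=4\gamma(2-j/n)+s\ang{v_j,u}-\sigma h,\\
\psi_i=\max\{0,a_1,\ldots,a_i\},\qquad f_{0,\mu}=\sigma h+\psi_n^\mu.
\end{gather*}
The objective $f_0=f_{0,0}$ is nonnegative on $X$ and vanishes at $(-\sum_jv_j/(2\sqrt n),0)\in X$. We call $x\in X$ \emph{$i$-blind} if
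\[
320\gamma n^{3/2}|\ang{v_j,u}|\le\sigma h+\gamma\qquad\text{for all }j\ge i.
\]

\begin{lmm}\label{l_blind}
Let $x$ be $i$-blind for some $1\le i\le n$. Then $f_0(x)>\gamma$. Moreover, for every $\mu\ge0$, the functions $\psi_n^\mu$ and $\psi_i^\mu$ have the same value and gradient at $x$.
\end{lmm}
\begin{proof}
For $j\ge i$, we have $s|\ang{v_j,u}|\le\zeta:=(\sigma h+\gamma)/(20n)$. If $\sigma h\ge9\gamma$, then $f_0(x)\ge9\gamma$, and $a_j(x)\le8\gamma+\zeta-\sigma h\le0$ for $j>i$. If $\sigma h<9\gamma$, then $\zeta\le\gamma/(2n)$, and so
\begin{equation}
a_i(x)\le9\gamma,\qquad a_i(x)-a_j(x)\ge3\gamma/n\quad(j>i).
\label{gap}
\end{equation}
In this case, $f_0(x)\ge\sigma h+a_n(x)-\gamma\ge3\gamma-\zeta>\gamma$.

Let $x'$ be the minimizer in \eqref{moreau} for $\psi_i$. Then $x'=x-\lambda\sum_{l\le i}\pi_l\nabla a_l$ with $\pi_l\ge0$, where $\pi_l>0$ only if $a_l(x')=\psi_i(x')\ge0$. Put $p=\lambda\sigma^2\sum_l\pi_l$. By orthonormality,
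\[
a_j(x')=a_j(x)-p\quad(j>i),\qquad a_i(x')=a_i(x)-p-\lambda s^2\pi_i.
\]
Fix $j>i$. If $a_j(x)\le0$, then $a_j(x')\le0$. Otherwise \eqref{gap} holds. If $\pi_i>0$, then $a_i(x')\ge0$ gives $\lambda\sigma^2\pi_i\le p\le9\gamma$. So, whether or not $\pi_i$ vanishes,
\[
\lambda s^2\pi_i\le9\gamma s^2/\sigma^2\le3\gamma/n,
\]
and $a_j(x')\le a_i(x')$. In all cases, $\psi_n(x')=\psi_i(x')$. Since $\psi_n\ge\psi_i$, the point $x'$ is also the minimizer for $\psi_n$, with the same value.
\end{proof}

In the next two lemmas, we take
\begin{equation}
x^0=(0,1/2),\qquad f_{1,\mu}(x)=-2h,\qquad\omega(x)=2h+\gamma.
\label{inst}
\end{equation}
This constraint holds on all of $X$. However, a feasible method cannot know this, and it must move slowly.

\begin{lmm}\label{l_slow}
Let $x^k=(u^k,h^k)$, $k\ge1$, be the query points of a feasible method on a global instance with the data \eqref{inst}. Put $b^k=u^k/\omega(x^k)$ for $k\ge0$. For a unit vector $v\in\R^{m-1}$, put $H_k(v)=\max_{l\le k}|\ang{v,b^l}|$. Then
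\[
\dist\bigl(x^k,\conv\{x^0,\ldots,x^{k-1}\}\bigr)\le\omega(x^k)/\kappa,
\]
and
\begin{equation}
H_k(v)\le H_{k-1}(v)+3/\kappa\quad\text{whenever }H_{k-1}(v)\le1.
\label{slow}
\end{equation}
\end{lmm}
\begin{proof}
Let $p$ be the projection of $x^k$ onto the convex hull. Suppose $\|x^k-p\|>\omega(x^k)/\kappa$, and define
\[
\psi(x)=\kappa\max\Bigl\{0,\frac{\ang{x^k-p,x-p}}{\|x^k-p\|}\Bigr\}.
\]
Add the envelope \eqref{moreau} of $\psi$, with $\sigma=\kappa$, to $f_{1,\mu}$. This envelope and its gradient vanish on the convex hull, and the optimal value can only increase. So the new instance satisfies Assumption \ref{asm} and gives the same first $k-1$ answers. The method therefore queries $x^k$ on it. But the new constraint value at $x^k$ is at least $-2h^k+\kappa\|x^k-p\|-\gamma>0$, a contradiction.

The inequality $|\ang{v,u}|\le H_{k-1}(v)\omega(x)$ holds on the convex hull, and in particular at $p$. Since $\omega$ is $2$-Lipschitz,
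\[
|\ang{v,u^k}|\le\omega(x^k)\bigl[H_{k-1}(v)(1+2/\kappa)+1/\kappa\bigr],
\]
which gives \eqref{slow}.
\end{proof}

The usual resisting oracle chooses each new direction orthogonal to all earlier queries, and runs out of directions after $m$ queries. The next lemma shows that, against a feasible method, one dimension accounts for $\Omega(\kappa)$ queries.

\begin{lmm}\label{l_width}
Let $\kappa\ge6$, and let $b^0=0,b^1,\ldots,b^k$ satisfy \eqref{slow} at each step and for each unit vector. Start from $V=\{0\}$. For $l=1,\ldots,k$, replace $V$ by $V+\R b^l$ if $\dist(b^l,V)>1/2$. Then the final subspace satisfies $\dim V\le192k/\kappa$, and $H_k(v)\le1/2$ for all unit vectors $v\perp V$.
\end{lmm}
\begin{proof}
The second claim holds after every step by construction. Consider the sum of $\dist(b^l,V)^2$ over the points seen so far. By \eqref{slow}, a new point has distance at most $1/2+3/\kappa\le1$ from $V$. Hence it adds at most $1$ to the sum.

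Suppose that step $l$ adds to $V$ the unit direction $v$, orthogonal to the old subspace. The sequence $H_0(v),\ldots,H_l(v)$ rises from $0$ to more than $1/2$ by increments of at most $3/\kappa$. Thus it sets a new record above $1/4$ at least $\kappa/12$ times. At each such index $j$, we have $|\ang{v,b^j}|>1/4$. Adding $v$ therefore lowers the sum by at least $\kappa/192$. Since the sum is nonnegative, this happens at most $192k/\kappa$ times.
\end{proof}

\begin{thm}\label{t_lower}
We have $T_0\ge c\min\{m,N(\varepsilon)\}$ and $T\ge c\,\Pi$. Both bounds already hold for global instances with one constraint.
\end{thm}
\begin{proof}
The first bound follows from the classical resisting oracle. Take $\gamma=\varepsilon$, $\sigma=\kappa$, $x^0=0$, $f_{1,\mu}\equiv-1$, and
\[
n=\min\{\lfloor(m-1)/2\rfloor,\lfloor N(\varepsilon)/30\rfloor\}.
\]
We show $T_0\ge n+1$, which is trivial for $n=0$. The instance is admissible because $f_0(0)\le8\varepsilon\le1$. On receiving query $i\le n$, choose $v_i$ orthogonal to $u^1,\ldots,u^i$ and $v_1,\ldots,v_{i-1}$, and answer with the objective $\sigma h+\psi_i^\mu$. In the resulting instance, query $i$ is $i$-blind. By Lemma \ref{l_blind}, all answers are correct, and none of these $n$ points is $\varepsilon$-optimal.

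For the second bound, take $\gamma=\delta$ and the data \eqref{inst}. Let $\delta_0$ be a sufficiently small absolute constant, and suppose first that $\delta\le\delta_0$ and $\kappa\ge6$. Put $\sigma=2$ and
\[
n=\min\{\lfloor(m-1)/33\rfloor,\lfloor(320\delta)^{-2/3}\rfloor\}.
\]
Since $m\ge\delta^{-2/3}$, we have $n\ge c\,\delta^{-2/3}$. Also $30\gamma n\le\sigma\le\kappa$, $f_0(x^0)=1$ and $f^*=0$, so every choice of $v_1,\ldots,v_n$ gives an admissible instance. A query $x^k$ is $i$-blind if $|\ang{v_j,b^k}|\le1$ for all $j\ge i$.

Divide the first $n\lfloor\kappa/6\rfloor$ queries into $n$ phases of equal length, and maintain $V$ as in Lemma \ref{l_width}. At the start of phase $i$, choose a unit vector $v_i$ orthogonal to $V$ and to $v_1,\ldots,v_{i-1}$. During phase $i$, answer with the objective $\sigma h+\psi_i^\mu$. We claim that after each query:
\begin{enumerate}
\item[(a)] $\dim V\le32n$. Since $33n\le m-1$, the vectors chosen so far can then be completed to an orthonormal system $v_1,\ldots,v_n$ by vectors orthogonal to $V$.
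\item[(b)] For every such completion and every $i$, all queries made so far in phase $i$ are $i$-blind.
\end{enumerate}
Both statements hold before the first query. Suppose that they hold before a query of phase $i$. By Lemma \ref{l_blind}, the answers given so far are those of an admissible instance. Hence Lemma \ref{l_slow} applies to the new query, and Lemma \ref{l_width} gives (a). At the start of the phase, $H(v_i)\le1/2$. By \eqref{slow}, $H(v_i)$ stays at most $1/2+3\lfloor\kappa/6\rfloor/\kappa\le1$ during the phase. The vectors $v_j$ with $j>i$ of a completion are orthogonal to the current $V$, so $H(v_j)\le1/2$. Thus the new query is $i$-blind. Since $V$ only grows, (b) persists for the earlier queries.

By Lemma \ref{l_blind}, none of these queries is $\varepsilon$-optimal. Therefore
\[
T>n\lfloor\kappa/6\rfloor\ge c\,\delta^{-2/3}\kappa=c\,\Pi.
\]

Two cases remain. If $\kappa<6$, then $\Pi=\kappa\delta^{-2/3}\le6m$. Since also $\Pi\le N(\varepsilon)$, the first bound suffices. If $\delta>\delta_0$, then $\Pi\le CN(1)$. In this case take $f_{0,\mu}=h$ and apply Lemma \ref{l_slow} with $\gamma=1$. The smallest value of $h$ reached falls by at most $2/N(1)$ per query, and it must fall from $1/2$ to at most $1/8$. Hence $T\ge3N(1)/16$.
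\end{proof}

\begin{rmk}\label{r_rand}
Randomization does not remove the term $\varepsilon^{1/3}N(\varepsilon)$ when $m\ge C\varepsilon^{-2}\log N(\varepsilon)$. Let $\gamma=\varepsilon\le\delta_0$ and $\kappa\ge6$, and consider a random choice among feasible methods. Draw $v_1,\ldots,v_n$ as a uniformly random orthonormal system, and answer phase $i$ as above. A query of phase $i$ depends on this system only through $v_1,\ldots,v_i$. By concentration on the sphere, it has $|\ang{v_j,u}|>\varepsilon/2$ with probability at most $2e^{-cm\varepsilon^2}$ for each $j>i$. There are at most $N(\varepsilon)^2$ such pairs of a query and an index, so none of these events occurs with probability at least $2/3$. In that case $H(v_i)\le1/2$ at the start of phase $i$, and the same induction shows that every query of phase $i$ is $i$-blind. Hence success with probability $1/2$ requires $c\,\Pi$ queries. We do not know the randomized complexity for smaller $m$.
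\end{rmk}

\section{Oracle complexity}

It remains to cover $m>N(\varepsilon)$, where a gradient method suffices. We use the convex-combination scheme of \cite{at,nk}, with the linearized constraints of \cite{zl} in place of $S$. A positive initial weight on $x^0$ provides the slack needed for feasibility.

\begin{prp}\label{p_grad}
$T\le44N(\varepsilon)$.
\end{prp}
\begin{proof}
Put $\mu=\varepsilon/8$, $F_i=f_{i,\mu}$ and $n=\lceil10\sqrt{L_\mu}\rceil\ge10$. Let $A_k=(1+k/n)^2$, $a_k=A_{k+1}-A_k$, and $\tau_k=a_k/A_{k+1}\le2/(n\sqrt{A_{k+1}})$. Start from $z^0=x^0$. While $A_k<2/\varepsilon$, query $(y^k,\mu)$ at $y^k=(1-\tau_k)x^k+\tau_kz^k$, and set
\begin{align*}
z^{k+1}&=\arg\min\bigl\{a_k\ell_0(z)+\tfrac12\|z-z^k\|^2:\ z\in X,\ \ell_i(z)\le0\ (i\ge1)\bigr\},\\
x^{k+1}&=(1-\tau_k)x^k+\tau_kz^{k+1}.
\end{align*}
The point $x^*$ is feasible for this subproblem. With $D_k=\sum_{l<k}\|z^{l+1}-z^l\|^2$, we show by induction that $x^k,y^k\in S$ and
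\begin{align}
A_k(F_0(x^k)-f^*)+\tfrac12\|z^k-x^*\|^2+0.48D_k&\le3/2,\label{ly1}\\
A_kF_i(x^k)&\le-1+0.02D_k\quad(i\ge1).\label{ly2}
\end{align}
This holds for $k=0$. Suppose that it holds for $k$, and $A_k<2/\varepsilon$. Then $A_k\mu\le1/4$ and $F_0(x^k)\ge f^*-\mu$. So \eqref{ly1} gives $D_k<4$, and \eqref{ly2} gives $A_kF_i(x^k)\le-0.9$.

We have $y^{k+1}=(A_k/A_{k+2})x^k+(1-A_k/A_{k+2})z^{k+1}$. Hence $\ell_i\le-0.9/A_{k+2}$ at both $x^k$ and $y^{k+1}$ for $i\ge1$. These two points are within $\tau_k+\tau_{k+1}\le4/(n\sqrt{A_{k+1}})$ of $y^k$. Using $A_{k+2}\le1.21A_{k+1}$ and $A_{k+2}\le1.44A_k$, we obtain at both points
\[
\bar\ell_i\le(-0.9+0.1+0.36)/A_{k+2}<0.
\]
By Lemma \ref{l_cert}, $y^{k+1}\in S$, and so $x^{k+1}\in[x^k,y^{k+1}]\subseteq S$. Smoothness and convexity now give, for all $i\ge0$,
\[
A_{k+1}F_i(x^{k+1})\le A_kF_i(x^k)+a_k\ell_i(z^{k+1})+0.02\|z^{k+1}-z^k\|^2.
\]
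This proves \eqref{ly2} for $k+1$. It also proves \eqref{ly1}, because the optimality of $z^{k+1}$ and $\ell_0(x^*)\le f^*$ imply
\[
a_k(\ell_0(z^{k+1})-f^*)\le\tfrac12\bigl(\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2-\|z^{k+1}-z^k\|^2\bigr).
\]
At termination, $f_0(x^k)-f^*\le3/(2A_k)+\mu<\varepsilon$. Including a last query at $x^k$, the number of queries is at most $n\sqrt{2/\varepsilon}\le44N(\varepsilon)$, since $n\le11\sqrt{L_\mu}$ and $L_\mu\le8\varepsilon N(\varepsilon)^2$.
\end{proof}

\begin{thm}\label{t_main}
Let $m\ge1$, $0<\varepsilon\le1/8$ and $N(1)\ge1$. Let $\Pi$ be given by \eqref{price}, and put $U=\min\{m,N(\varepsilon)\}$ and $\cL=\log(3mN(\varepsilon))$. The complexities $T_0$ of unrestricted methods and $T$ of feasible methods for problem \eqref{p} under Assumption \ref{asm} satisfy
\[
c\,U\le T_0\le C\cL^2U,\qquad c\,(U+\Pi)\le T\le\cL^{C\log\log(16m)}(U+\Pi).
\]
If $L'=0$, the exponent $C\log\log(16m)$ can be replaced by $C$.
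\end{thm}
\begin{proof}
The lower bounds follow from Theorem \ref{t_lower} and $T\ge T_0$. If $m>N(\varepsilon)$, both upper bounds follow from Proposition \ref{p_grad}. Otherwise, the upper bound for $T$ is Theorem \ref{t_upper}.

For $T_0$, we use the localization scheme of Section \ref{s_upper} and query $(z/(1+\eta),\bar\mu)$ directly. If none of the cuts \eqref{cuts} is positive at $(z,\eta)$, then $f_i\le-w+\bar\mu<0$ at the query point for $i\ge1$, so $(z,\eta)\in\cC$ and the run is complete. Otherwise we update $\Omega$. By Lemma \ref{l_cent}, each of the $O(\cL)$ bisection steps takes $O(m\cL)$ queries.
\end{proof}

\begin{rmk}
The price of feasibility is not specific to the smoothing oracle. The hard instances are differentiable at $\mu=0$, and the proof of Theorem \ref{t_lower} also allows queries with $\mu=0$. Hence Theorem \ref{t_main} with $L=0$ holds for $L'$-smooth functions with the ordinary gradient oracle.

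For $G$-Lipschitz functions with an oracle returning subgradients of norm at most $G$, the inequalities \eqref{model} hold with $f_{i,\mu}=f_i$, $L'=0$ and $L\beta=2G^2$. Section \ref{s_upper} uses smoothness only through \eqref{model}. Thus $m+GR\min\{m,\varepsilon^{-2/3}\}$ feasible subgradient queries suffice, up to a polylogarithmic factor. The second term is again necessary when $GR\ge C$, since for $L'=0$ the instances used to prove $T\ge c\,\Pi$ are $O(\sqrt{L\beta})$-Lipschitz.
\end{rmk}

\end{document}
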